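# The Trade-off between Risk and Uniform Stability in Distribution-Free Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning algorithms are analyzed both for their risk and for their uniform stability, the largest change in prediction that one training example can cause. We determine, up to polylogarithmic factors in the total sample size, the smallest risk that any algorithm can reach when each task has its own stability budget. The setting is regression with squared loss, bounded labels and a known task relation, in the worst case over input distributions. The lower bounds assume one input at which the regression function is known.

For the risk averaged over randomly drawn tasks, the result holds for every task relation, convex or not. For a convex relation and a common budget $\beta\ge 1/m$, it says that $m$ noisy examples used $\beta$-stably are as good as the worse of $m$ noisy examples used freely and $\beta m$ noise-free examples. For the risk of a single target, we solve the case where tasks share an input distribution and are linked by offsets along an arbitrary weighted graph, with arbitrary symmetric convex classes for the functions and the offsets.

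Our estimators are not computationally efficient in general. Regularization cannot always replace them: on step functions, least squares with a fixed penalty minimized at zero is never both stable and accurate.

## 1 Introduction

When several hospitals pool their records, each wants an accurate predictor, and each may also want to limit how far one of its records can move a prediction. The second requirement is uniform stability. It also guarantees that the empirical risk is close to the true risk.

Both properties are studied for multi-task learning in [Wang *et al.*, 2016]. That paper bounds the stability of multi-task kernel ridge regression (MT-KRR) by the diagonal of the inverse task-relation matrix. Separately, it bounds the risk of a series estimator when a target differs from a source by a smooth offset. Neither bound says how much of one property must be given up for the other. Any penalty can be strengthened to improve the stability bound, and a constant predictor is perfectly stable. Three questions remain. What is the best stability at a given accuracy? How does it depend on the relation among tasks? What is a source sample worth when its influence is capped?

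**Contribution.** We answer these questions for bounded regression in the worst case over input distributions, up to logarithmic factors. The lower bounds assume an *anchor*, an input at which the regression function is known. One rule describes the answers: for resolving a feature of height $a$, an example with stability budget $\beta_t$ is worth
$$\min\{a^2,\beta_t\}$$
noise-free examples. Theorem 3.3 proves this for the average risk under every task relation. Theorem 4.1 proves it for the risk of each task in a network of symmetric convex offsets with a common input distribution. As consequences, the diagonal entries found by Wang et al. give the price of stability for all algorithms in their kernel model, and we obtain explicit trade-offs for monotone and Hölder functions.

## 2 Related Work

Uniform stability is introduced in [Bousquet and Elisseeff, 2002], where it is derived from strongly convex regularization. Multi-task versions appear in [Audiffren and Kadri, 2013; Zhang, 2015; Wang *et al.*, 2016], and non-Euclidean versions in [Vary *et al.*, 2024]. The smooth-offset model is developed further, without a stability constraint, in [Du *et al.*, 2017; Lin and Reimherr, 2024].

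Two papers are closest to ours. In [Dagan and Feldman, 2020], the sample complexity of uniformly stable binary classification is determined up to logarithms for every VC class. In [Chakraborty *et al.*, 2026], stability is treated as a constraint in minimax estimation, and optimal trade-offs are found for several specific mean estimation and regression problems. We treat arbitrary real-valued classes, with the fast rates of squared loss and separate budgets for the tasks.

We use several known tools. Building a cover on a random subsample and selecting from it by the exponential mechanism [McSherry and Talwar, 2007] is the method of Dagan and Feldman, and goes back to [Beimel *et al.*, 2013]. Scoring by pairwise tests is used in private hypothesis selection [Bun *et al.*, 2019]. Our counting lemma is the argument of [Alon *et al.*, 1997], and our interpolation lemma follows [Anthony and Bartlett, 2000]. Our lower bounds combine Assouad's method with couplings, as is done for privacy in [Acharya *et al.*, 2021].

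The new step is to spend the stability budget scale by scale. At scale $a$, a selection only needs to be $(\beta/a)$-stable in total variation. A test with a margin keeps the approximation error of the cover from accumulating.

## 3 Risk and Stability under an Arbitrary Task Relation

All proofs are in the appendix. We write $m\ge2$ for the total sample size and $\ell=\lceil\log_2m\rceil+1$. The letters $c,C$ denote positive universal constants. We write $X\approx Y$ if both $X/Y$ and $Y/X$ are at most $C\ell^C$.

### 3.1 Formulation

A *task relation* is a nonempty set $\mathcal K$ of tuples $f=(f_1,\dots,f_T)$ with $f_t:\mathcal X\to[-\frac12,\frac12]$. We regard $f$ as a function of $z=(t,x)$. The sample $S$ consists of $m$ i.i.d. examples $(z_i,y_i)$ with
$$z_i\sim P,\qquad |y_i|\le1,\qquad \mathbb E[y_i\mid z_i]=f(z_i).$$
The learner knows $\mathcal K$. It does not know $P$, which includes the task frequencies.

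**Definition 3.1.** *Let $\beta\in[0,1]^T$. A deterministic learner $S\mapsto\hat f_S$ is $\beta$-stable if, for every sample, deleting an example of task $t$ changes $\hat f_S$ by at most $\beta_t$ in supremum norm.*

For $u,u'\in[-1,1]$, the quantity $\sup_{|y|\le1}|(u-y)^2-(u'-y)^2|$ lies between $2|u-u'|$ and $4|u-u'|$. Up to constants, Definition 3.1 is therefore the per-task uniform stability of [Wang *et al.*, 2016]. We study
$$\mathcal R(\beta)=\inf_{\beta\text{-stable }\hat f}\ \sup\ \mathbb E\|\hat f_S-f\|_{L_2(P)}^2,$$
where the supremum is over $f\in\mathcal K$, $P$ and the label distributions. The unconstrained minimax risk is $\mathcal R(\mathbf 1)$.

**Definition 3.2 ([Kearns and Schapire, 1994]).** *A class $\mathcal H$ $a$-shatters $z_1,\dots,z_D$ if there are levels $b_j$ such that, for each $s\in\{\pm1\}^D$, some $h\in\mathcal H$ satisfies $s_j(h(z_j)-b_j)\ge a$ for all $j$. The supremum of such $D$ is $\mathrm{fat}_a(\mathcal H)$.*

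An *anchor* is a point at which all members of $\mathcal K$ agree. The origin is an anchor for linear predictors, and any class acquires one when a blank input is added to its domain.

### 3.2 The Optimal Trade-off

Define
$$\Phi(\beta)=\sup\ a^2\min\Big\{1,\ \frac1m\sum_{j=1}^D\frac1{\min\{a^2,\beta_{t_j}\}}\Big\}.\tag{1}$$
The supremum is over $a>0$ and all points $(t_1,x_1),\dots,(t_D,x_D)$ that $\mathcal K$ $a$-shatters. We use $1/0=\infty$.

**Theorem 3.3.** *For every task relation and every $\beta$, there is a $\beta$-stable learner such that, for every $P$ and every regression function $f^*$, in $\mathcal K$ or not,*
$$\mathbb E\|\hat f-f^*\|^2_{L_2(P)}\le C\inf_{f\in\mathcal K}\|f-f^*\|_{L_2(P)}^2+C\ell^5\,\Phi(\beta).$$
*If $\mathcal K$ has an anchor, then*
$$c\,\ell^{-3}\,\Phi(\beta)\le\mathcal R(\beta)\le C\ell^5\,\Phi(\beta).$$
*If $\mathcal K$ is also convex, the lower bound improves to $\Phi(\beta)/384$.*

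**Remark.** Some condition like the anchor is needed. For constant functions, the sample mean has both risk and stability of order $1/m$, whereas $\Phi$ is then of order one. For convex classes only single points cause this difficulty. In a shattered set of two or more points, one point can serve as the anchor at the cost of a factor two.

The learner works at the scales $a_j=2^{-j}$, for $1\le j\le J=\lceil\frac12\log_2m\rceil$.

**Estimator at one scale:** Fix one of these scales $a$ and a class $\mathcal H$ with values in $[-\frac12,\frac12]$. Take $N\le m$ pairs of examples $(\tilde z_i,\tilde y_i),(z_i,y_i)$. All examples are independent, and $\tilde z_i,z_i$ have the same law $P_i$. Fix weights with $|v_i|\le w_i\le a/16$.

1. Keep each $\tilde z_i$ independently with probability $w_i$. Let $\mathcal N\subseteq\mathcal H$ be a maximal set in which any two members differ by more than $a$ at some kept point.
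2. For $h,h'\in\mathcal N$, put $\varphi=\mathrm{sign}(h'-h)\,\mathbf 1\{|h'-h|>11a\}$ and
$$G(h,h')=\sum_i\Big[\varphi(z_i)\big(v_iy_i-w_ih(z_i)\big)-5aw_i|\varphi(z_i)|\Big].\tag{2}$$
3. Let $G(h)=\max_{h'}G(h,h')$. Draw $\hat h\in\mathcal N$ with probability proportional to $e^{-G(\hat h)}$.

**Lemma 3.4.** *Deleting an example of the $i$-th pair changes the law of $\hat h$ by at most $8w_i$ in total variation. Let $\nu=\sum_iw_iP_i$, and let $\eta$ satisfy $\sum_iv_i\mathbb E[y_i\varphi(z_i)]=\int\eta\varphi\,d\nu$ for all bounded $\varphi$. Then for every $f\in\mathcal H$,*
$$a\,\mathbb E\,\nu(|\hat h-f|>14a)\le C\ell^2\,\mathrm{fat}_{a/4}(\mathcal H)+2\int(|\eta-f|-a)_+\,d\nu .$$

**Combining the scales:** Let $A\ge1$, and let functions $h_1,\dots,h_J$ be drawn independently given the sample. Put $u_0=0$. Let $u_j(z)$ be the point nearest to $h_j(z)$ in
$$[\,u_{j-1}(z)-3Aa_j,\ u_{j-1}(z)+3Aa_j\,].$$
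The output $\hat f$ is the average of $u_J$ over the internal randomness, clipped to $[-\frac12,\frac12]$.

**Lemma 3.5.** *If a deletion changes the law of each $h_j$ by at most $\delta_j$ in total variation, it changes $\hat f$ by at most $6A\sum_ja_j\delta_j$. For every $f$ with $|f|\le\frac12$,*
$$\mathbb E(\hat f(z)-f(z))^2\le\frac{A^2}m+64A^2\sum_ja_j^2\,\mathbb P\big(|h_j(z)-f(z)|>Aa_j\big).$$

### 3.3 The Trade-off under Different Relations

Throughout this subsection $\mathcal K$ has an anchor.

**(a) Quadratic relations.** Let $f_t=\langle \theta_t,\phi(\cdot)\rangle$ with $\sum_{s,t}\Omega_{st}\langle \theta_s,\theta_t\rangle\le1$, where $\Omega$ is positive definite. Put $M=\Omega^{-1}$ and $\kappa=\sup_x\|\phi(x)\|$, and assume $\kappa^2M_{tt}\le\frac14$ for all $t$.

**Corollary 3.6.** *If every $\beta_t\ge1/m$, then*
$$\mathcal R(\beta)\approx\mathcal R(\mathbf 1)+\max_t\frac{\kappa^2M_{tt}}{m\beta_t},$$
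*and the lower bound holds without logarithms.*

With penalty matrix $\lambda\Omega$, Theorem 3.3 of [Wang *et al.*, 2016] bounds the stability of MT-KRR by a constant times $\kappa^2\max_tM_{tt}/(m\lambda)$. For $\lambda\le c\kappa^2\max_tM_{tt}$, no algorithm with worst-case risk at most $\lambda$ improves on this order.

**(b) Convex relations.** Let $\mathcal R^0(L)$ be the unconstrained minimax risk with $L$ noise-free examples.

**Corollary 3.7.** *If $\mathcal K$ is convex and all budgets equal $\beta\ge1/m$, then*
$$\mathcal R(\beta)\approx\mathcal R(\mathbf 1)+\mathcal R^0(\lceil\beta m\rceil).$$

**(c) Polynomial complexity.** Suppose $\mathrm{fat}_a(\mathcal K)\asymp a^{-p}$ for small $a$, and all budgets equal $\beta\ge1/m$. Maximizing (1) over $a$ gives, with constants depending on the class,
$$\mathcal R(\beta)\approx m^{-2/(2+p)}+(m\beta)^{-\min\{1,\,2/p\}}.\tag{3}$$
Up to logarithms, stability is thus free exactly down to $\beta=m^{-\min\{p,2\}/(2+p)}$. A learner can have both its risk and its stability at the minimax rate if and only if $p\ge2$.

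For example, monotone functions have $p=1$, so at $\beta=m^{-1/3}$ the risk is still $m^{-2/3}$. Averaging a minimax learner over subsamples of size $\beta m$ gives the same stability, but its generic risk guarantee is only $m^{-4/9}$.

**(d) Step functions.** Let $T=1$. Let $\mathcal K$ consist of the functions $\mathbf 1\{x\ge\theta\}-\frac12$ on $[0,1]$, extended by zero to an anchor $x_0$. Theorem 3.3 gives risk at most $C\ell^5/(m\beta)$. Penalized least squares cannot approach this.

**Proposition 3.8.** *Let $m\ge5$. Let $\mathrm{pen}$ be any $[0,\infty]$-valued penalty with $\mathrm{pen}(0)=0$, which may depend on $m$ but not on the data. If a learner always returns a minimizer of $\sum_i(y_i-g(x_i))^2+\mathrm{pen}(g)$ and is $\frac1{32}$-stable, then its worst-case risk on step functions is at least $1/576$.*

## 4 Risk and Stability in Transfer Learning

The average risk gives little weight to a task with few examples. We now study the risk of one task.

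### 4.1 Model

Task $t$ has $n_t\ge2$ independent examples, and $m=\sum_tn_t$. All inputs come from one unknown distribution $\mu$, and labels are as before. Let $\mathcal F$ and $\mathcal G$ be convex classes, symmetric about zero, where $\mathcal F$ has values in $[-\frac12,\frac12]$. Let $\rho$ be a pseudometric on the tasks, such as the path distance in a connected weighted graph. We assume
$$f_t\in\mathcal F,\qquad f_s-f_t\in\rho(s,t)\,\mathcal G\qquad\text{for all }s,t.$$
A single edge gives the smooth-offset model. A star, a complete graph and a path give constraint versions of the central, pairwise and temporal penalties considered by Wang et al.

Call the target task 1. Let $\mathcal R_1(\beta)$ be the minimax value of $\mathbb E\|\hat f_1-f_1\|_{L_2(\mu)}^2$ over $\beta$-stable learners, in the worst case over $f$, $\mu$ and the label distributions. The learner knows $\mathcal F$, $\mathcal G$ and $\rho$.

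### 4.2 Theory

Put $r_t=\rho(1,t)$, and order the tasks so that $0=r_1\le\dots\le r_T$. Put $r_{T+1}=\infty$, $\mathcal F_r=\mathcal F\cap r\mathcal G$ and $\mathcal F_\infty=\mathcal F$.

**Estimator:** At scale $a$, let
$$N_k=\sum_{t\le k}\lfloor n_t/2\rfloor\min\{a^2,\beta_t\}.$$
Let $\bar f_k$ be the average of $f_1,\dots,f_k$ with weights proportional to these summands, and set $\bar f_{T+1}=0$. Let $k_0$ be the first $k$ with $N_k\ge1$, and let $k_{i+1}$ be the first $k$ with $N_k>2N_{k_i}$. When no such $k\le T$ exists, take $T+1$ and stop. This gives $k_0<\dots<k_I=T+1$ with $I\le\ell$, and
$$f_1=(f_1-\bar f_{k_0})+\sum_{i<I}(\bar f_{k_i}-\bar f_{k_{i+1}}).\tag{4}$$

We estimate the first term by zero and each of the others by Lemma 3.4 with signed weights. We then combine the scales by Lemma 3.5. Each offset is estimated from the raw labels, so the sensitivity of one estimate is never amplified by another.

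**Risk Analysis:** With $0/0=0$, define
$$\Psi(\beta)=\sup_{a>0,\ 0<r\le\infty}a^2\min\Big\{1,\ \frac{\mathrm{fat}_a(\mathcal F_r)}{\sum_{t:\,r_t<r}n_t\min\{a^2,\beta_t\}}\Big\}.\tag{5}$$

**Theorem 4.1.** *In the model of Section 4.1, $\mathcal R_1(\beta)\le C\ell^9\,\Psi(\beta)$ for all sample sizes and budgets. If all members of $\mathcal F$ vanish at some common input, then $\mathcal R_1(\beta)\ge\Psi(\beta)/384$.*

For a concrete case, take one source at distance 1. Let $\mathcal G\subseteq\mathcal F$ be Hölder balls on $[0,1]^d$, where $\mathcal F$ has smoothness $\tau$ and $\mathcal G$ has smoothness $\tau'\ge\tau$. Their fat-shattering dimensions are of order $a^{-d/\tau}$ and $a^{-d/\tau'}$. If $n_2\ge n_1$ and $n_2\beta_2\ge n_1\beta_1\ge1$, the supremum in (5) needs only $r=1$ and $r=\infty$. With constants depending on the balls,
$$\mathcal R_1(\beta)\approx n_2^{-\frac{2\tau}{2\tau+d}}+n_1^{-\frac{2\tau'}{2\tau'+d}}+(n_2\beta_2)^{-\min\{1,\frac{2\tau}d\}}+(n_1\beta_1)^{-\min\{1,\frac{2\tau'}d\}}.$$
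No anchor is needed here, because shattered sets of at least two points give these orders. The first two terms have the exponents of Wang et al., squared. The last two are the price of stability.

**Remark.** In this formula, a smoother offset always improves the target's statistical term. It improves the target's stability term only until $\tau'=d/2$. This is a statement about the worst input distribution, and a particular distribution may allow more.

## 5 Conclusion

For bounded, distribution-free regression with an anchor, we determined the trade-off between risk and per-task uniform stability up to logarithms. The result covers the average risk under every task relation, and the target risk on networks of symmetric convex offsets with common inputs. We have not optimized the logarithms. Efficient estimators, the trade-off for a prescribed input distribution, and the target risk under a general relation remain open.

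## Appendix

**Conventions.** For measurability, we assume that each class used has a countable subclass of which all its members are pointwise limits. The set $\mathcal N$ is chosen greedily from a fixed enumeration of that subclass.

A deleted example leaves an empty slot, which contributes nothing. Averaging the output over permutations of the slots, within tasks in Section 4, removes any dependence on their order. It preserves stability and, by Jensen's inequality, the risk bounds.

### A. Two Combinatorial Lemmas

Let $F$ be a set of functions from $n\ge1$ points to a set of $q\ge2$ real numbers. A *$g$-cube* of $F$ is a possibly empty set of triples $(z,u,v)$, with distinct points $z$ and $v-u\ge g$, such that $F$ realizes every way of choosing $u$ or $v$ at these points.

**Lemma A.1.** *Suppose any two members of $F$ differ by at least $g>0$ somewhere. Put $Q=2nq^2$. Then $F$ has a $g$-cube of size at least $\log_2|F|/(\log_2Q)^2$.*

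*Proof.* We show by induction that $F$ has at least $|F|^{1/\log_2Q}$ cubes. If $|F|=1$, the empty cube suffices.

Otherwise, form at least $|F|/3$ disjoint pairs of members. Each pair is separated by one of at most $nq^2/2$ triples. Hence, for some triple $(z,u,v)$, the sets $F_u=\{f:f(z)=u\}$ and $F_v=\{f:f(z)=v\}$ are nonempty and have size at least $|F|/Q$.

Their cubes avoid $z$ and are cubes of $F$. A cube of both gives a further cube of $F$ when $(z,u,v)$ is added. So $F$ has at least $2(|F|/Q)^{1/\log_2Q}=|F|^{1/\log_2Q}$ cubes.

There are at most $Q^D$ cubes of size at most $D$, and the lemma follows. ∎

Let $a$ be one of our scales, and take a subset of $\mathcal H$ whose members pairwise differ by more than $a$ somewhere on a set of at most $2m$ points. Round values to multiples of $a/4$ and apply the lemma with $g=3a/4$. The original functions $(a/4)$-shatter the points of the cube. The subset therefore has at most $e^H$ members, where
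$$H=C\ell^2\,\mathrm{fat}_{a/4}(\mathcal H).\tag{6}$$

**Lemma A.2.** *Let $U_1,\dots,U_N$, with $N\le m$, be independent, each either a point or empty. Put $\nu(B)=\sum_i\mathbb P(U_i\in B)$. For $f\in\mathcal H$,*
$$\mathbb E\sup\big\{\nu(|h-f|>3a):\ h\in\mathcal H,\ |h-f|\le a\text{ on }U\big\}\le2H.$$

*Proof.* Let $U'$ be an independent copy of $U$. By Jensen's inequality, the left side is at most $\mathbb EY$, where $Y$ is the largest number of indices with $|h-f|(U_i')>3a$ over the same functions $h$.

Condition on the unordered pairs $\{U_i,U_i'\}$. By (6), there is an $a$-cover of $\mathcal H$ on these points with at most $e^H$ members. If $g$ covers an admissible $h$, the set $B_g=\{|g-f|>2a\}$ contains no $U_i$ and contains every counted $U_i'$.

If $B_g$ meets $k_g$ of the pairs, it avoids $U$ with conditional probability at most $2^{-k_g}$. Since
$$2^Y\le\sum_g2^{k_g}\mathbf 1\{B_g\text{ avoids }U\},$$
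we get $\mathbb E2^Y\le e^H$. Hence $\mathbb EY\le H/\ln2$. ∎

### B. The Estimator

**Proof of Lemma 3.4.** Deleting $\tilde z_i$ matters only if it would have been kept, which has probability $w_i$. The $i$-th summand $\zeta_i$ in (2) satisfies $|\zeta_i|\le4w_i|\varphi(z_i)|$. Deleting $(z_i,y_i)$ thus changes each $G(h)$ by at most $4w_i$. Each selection probability is multiplied by at least $e^{-8w_i}$, so the total variation distance is at most $8w_i$.

For accuracy, condition on step 1. Choose $h^*\in\mathcal N$ within $a$ of $f$ on the kept points. Put
$$e(h)=\nu(|h-h^*|>11a),\qquad \xi=\int(|\eta-h^*|-4a)_+\,d\nu.$$
For each test function $\varphi$ in (2),
$$\Big|\int\varphi\,(\eta-h^*)\,d\nu\Big|\le4a\int|\varphi|\,d\nu+\xi.$$
Consequently,
$$\mathbb EG(h^*,h')\le\xi-a\int|\varphi|\,d\nu,\qquad \mathbb EG(h,h^*)\ge2a\,e(h)-\xi.$$

Since $w_i\le a/16$, we have $|\zeta_i|\le1$ and $\sum_i\mathbb E\zeta_i^2\le a\int|\varphi|\,d\nu$. Independence and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
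$$\mathbb Ee^{G(h^*,h')}\le e^\xi,\qquad \mathbb Ee^{a\,e(h)-G(h,h^*)}\le e^\xi.$$
Sum over the at most $e^H$ members of $\mathcal N$ and apply Jensen's inequality:
$$\mathbb EG(h^*)\le\xi+H,\qquad \mathbb E\max_h\,[a\,e(h)-G(h)]\le\xi+H.$$

The distribution in step 3 minimizes the mean of $G$ minus the entropy. Its mean score is therefore at most $G(h^*)+H$. Together these bounds give $a\,\mathbb Ee(\hat h)\le2\xi+3H$.

Finally, let $b=\nu(|h^*-f|>3a)$. Then
$$\xi\le b+\int(|\eta-f|-a)_+\,d\nu,\qquad \nu(|\hat h-f|>14a)\le e(\hat h)+b.$$
Lemma A.2 gives $\mathbb Eb\le2H$. Averaging over step 1 proves the lemma, with first term $8H$. ∎

**Proof of Lemma 3.5.** Couple the two versions of each $h_j$ so that they differ with probability at most $\delta_j$. The projection is 1-Lipschitz in the center of the interval, so
$$|u_j-u_j'|\le|u_{j-1}-u_{j-1}'|+6Aa_j\mathbf 1\{h_j\ne h_j'\}.$$
Summing and averaging proves the first claim.

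Fix $z$, and call $j$ good if $|h_j(z)-f(z)|\le Aa_j$. If $1,\dots,j$ are good, induction gives $u_j(z)=h_j(z)$. If all indices are good, the error of $u_J$ is at most $Aa_J\le A/\sqrt m$. If $j$ is the first bad index, the error is at most
$$2Aa_j+3A\sum_{i\ge j}a_i\le8Aa_j.$$
Averaging and clipping do not increase the mean squared error. ∎

### C. Upper Bounds

**Theorem 3.3.** Fix $f^\circ\in\mathcal K$, and let $f\in\mathcal K$ be any comparator. At a point $z=(t,x)$ where they differ, $f$ and $f^\circ$ shatter $z$ at scale $|f(z)-f^\circ(z)|/2$. By (1), if $\beta_t<1/m$ or $\Phi<1/m$, then
$$(f(z)-f^\circ(z))^2\le4\Phi.\tag{7}$$
On such tasks we output $f^\circ$ and ignore the data. We may now assume $\Phi\ge1/m$.

Divide the remaining tasks into $O(\ell)$ groups with $b\le\beta_t<2b$, where $b$ is a power of two. For one group, let $\chi$ be its indicator and $\mathcal H=\{\chi g:g\in\mathcal K\}$. At each scale $a$, run the estimator on $N=\lfloor m/2\rfloor$ pairs, with labels $\chi(z_i)y_i$ and
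$$v_i=w_i=w=\frac{\min\{a^2,b\}}{672\,\ell a}.$$
Combine the scales with $A=14$, and use the result on this group's tasks.

Examples outside the group have no effect on it. By Lemmas 3.4 and 3.5, an example inside has effect at most $J\cdot6\cdot14\cdot8\,b/(672\ell)\le b$. The learner is therefore $\beta$-stable.

Here $\nu=NwP$ and $\eta=\chi f^*$. Lemma 3.4, and the fact that probabilities are at most one, give
$$a^2\,\mathbb EP(|\hat h-\chi f|>14a)\le a^2\min\Big\{1,\frac{C\ell^3\,\mathrm{fat}_{a/4}(\mathcal H)}{m\min\{a^2,b\}}\Big\}+2a\int\chi\,(|f^*-f|-a)_+\,dP.$$
Points shattered by $\mathcal H$ belong to tasks with $\beta_t<2b$. So the first term is at most $C\ell^3\Phi$, by (1) at scale $a/4$. Also, $\sum_ja_j(|x|-a_j)_+\le2x^2$ for every real $x$.

Apply Lemma 3.5 and sum over scales and groups:
$$\mathbb E\|\hat f-f\|_{L_2(P)}^2\le C\ell^5\Phi+C\|f^*-f\|^2_{L_2(P)}.$$
The triangle inequality completes the proof. ∎

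**Theorem 4.1.** If $\Psi<1/m$, then (5) with $r=\infty$ and one point gives $f_1^2\le\Psi$ everywhere, and we output zero. Assume $\Psi\ge1/m$.

At scale $a$, pair the examples within each task, and put
$$\omega_t=\frac{\min\{a^2,\beta_t\}}{\Lambda a},\qquad\Lambda=1440\,\ell^3.$$
Fix $k=k_i$ and $k'=k_{i+1}$. If $k'\le T$, give each pair of task $t$ the weights
$$w=\frac{\omega_t}2\Big(\mathbf 1_{t\le k}+\frac{N_k}{N_{k'}}\mathbf 1_{t\le k'}\Big),\qquad v=\frac{\omega_t}2\Big(\mathbf 1_{t\le k}-\frac{N_k}{N_{k'}}\mathbf 1_{t\le k'}\Big).$$
If $k'=T+1$, use $w=\omega_t\mathbf 1_{t\le k}$ and $v=w/2$. In both cases $|v|\le w\le\omega_t\le a/16$. On the domain $\mathcal X$, Lemma 3.4 has
$$\nu=\frac{N_k}{\Lambda a}\,\mu,\qquad\eta=\frac{\bar f_k-\bar f_{k'}}2.$$

For $k\le T$, convexity gives $\bar f_k\in\mathcal F$ and $\bar f_k-f_1\in r_k\mathcal G$. By symmetry, $\eta\in\mathcal F_{r_{k'}}$. Run the estimator with this class to obtain $\hat h_i$, independently for each $i$, and put $h=2\sum_{i<I}\hat h_i$. Combine the scales with $A=30\ell$.

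Deleting an example of task $t$ changes the law of $h$ by at most $8\ell\omega_t$. It therefore changes the output by at most $48A\ell J\beta_t/\Lambda\le\beta_t$.

By the choice of $k'$, the denominator of (5) at $(a/4,r_{k'})$ is at most $3N_{k'-1}\le6N_k$. Lemma 3.4 with $f=\eta$ gives
$$a^2\,\mathbb E\mu(|\hat h_i-\eta|>14a)\le a^2\min\Big\{1,\frac{C\ell^5\,\mathrm{fat}_{a/4}(\mathcal F_{r_{k'}})}{N_k}\Big\}\le C\ell^5\Psi.$$
If $r_{k'}=0$, the class is $\{0\}$ and there is no error.

It remains to treat the first term of (4). The function $g=(f_1-\bar f_{k_0})/2$ lies in $\mathcal F_{r_{k_0}}$. If $|g|\le a$ everywhere, then (4), the bound $2a+28Ia\le Aa$, and a union bound give
$$a^2\,\mathbb E\mu(|h-f_1|>Aa)\le C\ell^6\Psi.\tag{8}$$
Otherwise $\pm g$ shatter a point at scale $a$. The denominator of (5) at $(a,r_{k_0})$ is less than 3, so $a^2\le3\Psi$ and (8) holds again.

Lemma 3.5 now bounds the risk by $A^2/m+CA^2J\ell^6\Psi\le C\ell^9\Psi$. ∎

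### D. Lower Bounds

We use labels in $\{\pm1\}$. Let $\lambda(B)$ be the expected number of examples with $(t,x)\in B$, in either sampling model.

**Lemma D.1.** *Let $\psi$ be the prediction of a $\beta$-stable learner at a fixed point. If $|u-u'|\ge g>0$ and*
$$\int\min\Big\{(f-f')^2,\ \frac{\beta_t|f-f'|}g\Big\}\,d\lambda\le\frac1{12},\tag{9}$$
*then $\mathbb E_f(\psi-u)^2+\mathbb E_{f'}(\psi-u')^2\ge g^2/16$.*

*Proof.* Let $B$ be the set where the second term of the minimum is smaller. Let $f''$ equal $f$ on $B$ and $f'$ elsewhere.

The KL divergence between signs with means $x,x'\in[-\frac12,\frac12]$ is at most $\frac43(x-x')^2$. So the samples under $f$ and $f''$ have divergence at most $1/9$. By Pinsker's inequality, they can be coupled to agree with probability at least $3/4$.

Couple the samples under $f''$ and $f'$ to have the same inputs, with each label differing with probability $|f''-f'|/2$. Changing a label of task $t$ moves $\psi$ by at most $2\beta_t$. The expected movement is thus at most $g/12$, and it exceeds $g/2$ with probability at most $1/6$.

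Joining the couplings, the predictions under $f$ and $f'$ are within $g/2$ with probability at least $1/2$. On that event the two squared errors sum to at least $g^2/8$. ∎

We apply this to families $(f^s)$ indexed by $s\in\{\pm1\}^D$. Point $j$ receives mass $p_j$, and the remaining mass goes to the anchor. Suppose that flipping $s_j$ always changes the value to be predicted at point $j$ by some $g\ge\gamma_j$ for which (9) holds. Averaging over $s$ gives
$$\text{worst-case risk}\ \ge\ \frac1{32}\sum_jp_j\gamma_j^2.\tag{10}$$

If a convex class $a$-shatters $D$ points with levels $b$, its restriction to them contains $b+[-a,a]^D$. Indeed, for every direction $\theta$, the witness $h$ for $s=\mathrm{sign}(\theta)$ has $\langle\theta,h-b\rangle\ge a\|\theta\|_1$. No point of the cube can therefore be separated from the convex hull of the witnesses. If the class is also symmetric, its restriction contains $[-a,a]^D$.

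**Theorem 3.3.** Fix an $a$-shattered set, and put
$$\pi_j=\min\Big\{1,\frac1{m\min\{a^2,\beta_{t_j}\}}\Big\}\in[1/m,1].$$
Its value in (1) is $V=a^2\min\{1,\sum_j\pi_j\}$. We may assume $D\le m$.

*Convex case.* Take $f^s(z_j)=b_j+as_j$ and $p_j=\pi_j/(48\max\{1,\sum_i\pi_i\})$. With $g=2a$, the integral in (9) is $mp_j\min\{4a^2,\beta_{t_j}\}\le1/12$. By (10), the risk is at least $V/384$.

*General case, $a\le m^{-1/2}$.* Use one point and two functions that differ there by $g\ge2a$. Give the point mass $a^2/(12g^2)$. Then (9) holds, and the risk is at least $a^2/384\ge V/384$.

*General case, $a>m^{-1/2}$.* Grouping dyadically, find $\pi$ and $D'$ points with $\pi\le\pi_j<2\pi$ and $D'\pi\ge c\sum_j\pi_j/\ell$. Round the $2^{D'}$ witnesses on these points to a grid of mesh $\varepsilon=1/\lceil8\sqrt m\rceil\le a/8$. Any two rounded witnesses differ by at least $a$ somewhere.

Lemma A.1 gives a cube on $D''\ge cD'/\ell^2$ points, with gaps $g_j\ge a$. For each vertex $s$, choose $f^s\in\mathcal K$ whose rounding realizes it. Put
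$$p=\min\{\pi/64,\ 1/D''\},\qquad p_j=pa^2/g_j^2.$$
Flipping $s_j$ changes the value at point $j$ by some $g\in[g_j/2,2g_j]$. It changes the values at the other points by at most $\varepsilon$. The integral in (9) is therefore at most
$$m\varepsilon^2+4mp\min\{a^2,\beta_{t_j}\}\le\tfrac1{64}+\tfrac1{16}<\tfrac1{12}.$$
By (10), the risk is at least $D''pa^2/128\ge cV/\ell^3$. ∎

**Theorem 4.1.** Fix $a$, $r$ and a finite $D$ with $1\le D\le\mathrm{fat}_a(\mathcal F_r)$. Choose points $x_j$ and functions $g^s\in\mathcal F_r$ with $g^s(x_j)=as_j$. Set
$$f^s_t=c_tg^s,\qquad c_t=(1-r_t/r)_+.$$
For finite $r$, we have $|c_t-c_{t'}|\le\rho(t,t')/r$ and $g^s\in r\mathcal G$. For $r=\infty$, all tasks coincide. In both cases $f^s$ belongs to the model.

Let $N$ be the denominator in (5), and give each $x_j$ mass $p=\min\{1/D,1/(48N)\}$. With $g=2a$, the integral in (9) is
$$p\sum_tn_t\min\{4c_t^2a^2,\ c_t\beta_t\}\le4pN\le\tfrac1{12}.$$
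By (10), the risk is at least $Dpa^2/8\ge a^2\min\{1,D/N\}/384$. ∎

In both convex arguments with $D\ge2$, we may instead hold the least valuable point fixed and use it as the anchor. This proves the remark after Theorem 3.3.

### E. Proofs for Section 3.3

**Corollary 3.6.** The point $(t,x)$ is shattered at scale $a=\sqrt{M_{tt}}\,\|\phi(x)\|$. Hence $\Phi(\beta)\ge\max_t\kappa^2M_{tt}/(m\beta_t)$.

Conversely, take an $a$-shattered set, put $c_j=1/M_{t_jt_j}$, and let $s_j$ be independent uniform signs. The class is the unit ball of the kernel $M_{tt'}\langle\phi(x),\phi(x')\rangle$, so
$$a\sum_jc_j\le\mathbb E\sup_{f\in\mathcal K}\sum_js_jc_jf(z_j)\le\kappa\Big(\sum_jc_j\Big)^{1/2}.$$
Thus $a^2\sum_jc_j\le\kappa^2$. Using $1/\min\{a^2,\beta_t\}\le a^{-2}+\beta_t^{-1}$ in (1) gives
$$\Phi(\beta)\le\Phi(\mathbf 1)+\max_t\frac{\kappa^2M_{tt}}{m\beta_t}.$$
Apply Theorem 3.3 and the bound $\mathcal R(\beta)\ge\mathcal R(\mathbf 1)$. ∎

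**Corollary 3.7.** Put $L=\lceil\beta m\rceil$ and $V=\sup_aa^2\min\{1,\mathrm{fat}_a(\mathcal K)/L\}$. By (1), $\Phi(\beta)$ is within a factor two of $\max\{\Phi(\mathbf 1),V\}$. It suffices to show
$$V/4\le\mathcal R^0(L)\le C\ell^3\Phi(\beta).$$

For the lower bound, take $f^s(z_j)=b_j+as_j$ with uniform signs, and masses $\min\{1/D,1/(2L)\}$. Each point is unseen with probability at least $1/2$. Its conditional mean squared error is then at least $a^2$.

For the upper bound, (7) settles the case $\Phi<1/m$. Otherwise output any $h\in\mathcal K$ within $a_J$ of the labels. At each scale, Lemma A.2 gives $\mathbb EP(|h-f|>3a)\le\min\{1,2H/L\}$. Summing over scales bounds the risk by $9/m+C\ell^3V$. ∎

**Proposition 3.8.** We combine the bisection adversary of [Littlestone, 1988] with the be-the-leader argument of [Kalai and Vempala, 2005].

Put $k=\lfloor m/5\rfloor\ge m/9$. Let $S_0$ consist of $m$ copies of $(x_0,0)$. Write $g_i$ for the output on $S_i$ and $V_i$ for its objective value, so that $V_0=0$.

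For $i=1,\dots,k$, let $x_i$ be the midpoint of the interval of thresholds in $(0,1)$ consistent with the labels so far. Choose $y_i=\pm\frac12$ with $|y_i-g_{i-1}(x_i)|\ge\frac12$. Obtain $S_i$ by replacing one copy of $(x_0,0)$ with $(x_i,y_i)$. Some step function $f$ fits all of $S_k$.

Stability gives $|y_i-g_i(x_i)|\ge7/16$. Comparison with the zero function gives $(m-i)\,g_i(x_0)^2\le V_i\le i/4$, so $g_i(x_0)^2\le1/16$. Evaluating the objective of $S_{i-1}$ at $g_i$,
$$V_i\ge V_{i-1}+(y_i-g_i(x_i))^2-g_i(x_0)^2\ge V_{i-1}+\tfrac18.$$
Hence $V_k\ge k/8$.

Now let $P$ give mass $1/(4m)$ to each of $x_1,\dots,x_k$ and the rest to $x_0$, with noise-free labels from $f$. Let $g$ be the output on a sample from $P$. Comparison with zero gives $\mathbb E\,\mathrm{pen}(g)\le k/16$. The total squared error of $g$ on $S_k$ is at most $4m\|g-f\|^2_{L_2(P)}$. Therefore
$$\frac k8\le V_k\le\frac k{16}+4m\,\mathbb E\|g-f\|_{L_2(P)}^2,$$
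and the risk is at least $k/(64m)\ge1/576$. ∎
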